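\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{parskip}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\AU}{\mathbb{AU}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
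\newcommand{\cH}{\mathcal{H}}
\newcommand{\dg}{d_{\mathrm{gain}}}
\newcommand{\dph}{d_{\mathrm{phase}}}
\newcommand{\spn}[1]{\| #1 \|_{\mathrm{sp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Bode's gain--phase relation for matrix functions\\ with values in a sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric polar decomposition $A=PUP$ splits a strictly accretive matrix into a gain $P^2$ and a unitary phase factor $U$. We ask whether, as in Bode's scalar relation, these determine each other on the unit circle when $A$ is a holomorphic function on the disc. We consider $n\times n$ functions with phases in $[-\alpha,\alpha]$, where $\alpha<\pi/2$, and show that every measurable phase factor with such phases is attained, with any prescribed gain at the origin. The function is unique if $\alpha\le\pi/4$ or $n\le 2$, whereas uniqueness fails for $n\ge4$ and $\alpha$ close to $\pi/2$. For $\alpha<\pi/4$ and a fixed gain at the origin, the gain is a Lipschitz function of the phase factor in the root-mean-square geodesic distances, and the best constant valid for all $n$ is $1/(\cos\alpha-\sin\alpha)$. For $\alpha\ge\pi/4$ no constant is valid for all $n$. Finally, for a fixed value at the origin, the phase factor is a Lipschitz function of the gain with constant at most $\pi+1$, for all $n$ and all $\alpha<\pi/2$.
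\end{abstract}

\section{Introduction}
Let $g=re^{i\theta}$ be a zero-free holomorphic function on the unit disc, with bounded phase $\theta$. Since $\log r$ and $\theta$ are conjugate harmonic functions, the phase can be prescribed freely on the unit circle $\mT$, and together with $r(0)$ it determines the gain $r$. Conversely, the gain on $\mT$ and $\theta(0)$ determine the phase. This is Bode's gain--phase relation \cite{bode}, which lies behind many of the trade-offs in feedback design. The relation is also an isometry for the logarithmic distance: two such functions that agree at the origin satisfy
\begin{equation}\label{eq:scalar}
\int_\mT \big(\log (r_1/r_2)\big)^2\,dm=\int_\mT(\theta_1-\theta_2)^2\,dm ,
\end{equation}
where $m$ is normalized arc length.

Both integrands in \eqref{eq:scalar} have matrix counterparts. Ringh and Qiu \cite{ringh} showed that the symmetric polar decomposition $A=PUP$ of \cite{wang} identifies the strictly accretive matrices with the product of a manifold of gains $P^2$ and a manifold of phase factors $U$, and they equipped this product with logarithmic metrics. Their construction is motivated by Bode plots, but concerns one matrix at a time. Here we ask whether it is compatible with holomorphy: \emph{does Bode's relation hold between the two factors, and what becomes of \eqref{eq:scalar}?}

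Earlier multivariable versions of the relation use other notions of gain and phase. Spectral factorization recovers an outer function $G$ from $G^*G$, up to a constant unitary factor \cite{wiener}. The integral relations in \cite{freudenberg,jchen} concern singular values and involve the variation of the singular vectors, and the gain/phase error bounds in \cite{anderson} are for rational functions and depend on the degree. The phase response of \cite{wchen} consists of the angles of the eigenvalues of $U$, and these do not determine the function. For example, the functions $\left[\begin{smallmatrix}1&z^k\\0&1\end{smallmatrix}\right]$, $k\ge1$, agree at the origin and all have the phases $\pm\pi/6$ on $\mT$. We therefore prescribe the whole factor $U$. This leads to a nonlinear Riemann--Hilbert problem which, to our knowledge, has not been studied. The answer involves an angle, $\pi/4$, that plays no role in the scalar theory.

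The paper is organized as follows. Section~\ref{sec:background} introduces the class of functions, whose phases lie in $[-\alpha,\alpha]$ for some $\alpha<\pi/2$. In Section~\ref{sec:existence} we show that within this class the phase factor can be prescribed freely. In Section~\ref{sec:uniqueness} we prove that it determines the function, given the gain at the origin, if $\alpha\le\pi/4$ or $n\le2$, and we give a counterexample for $n\ge4$ and large $\alpha$. In Section~\ref{sec:inequalities} we replace \eqref{eq:scalar} by two inequalities with constants independent of $n$. One of them holds for all $\alpha<\pi/2$. The other holds precisely when $\alpha<\pi/4$, and we find its best constant.

\section{Background and notation}\label{sec:background}
We write $\mM_n$ for the complex $n\times n$ matrices, and $\mH_n$, $\mP_n$, $\mU_n$ for the Hermitian, positive definite and unitary ones. For $A\in\mM_n$ we put $H(A):=\frac12(A+A^*)$, $S(A):=\frac12(A-A^*)$ and $\Im A:=-iS(A)$. The strictly accretive matrices are $\mA_n:=\{A\mid H(A)\in\mP_n\}$, and $\AU_n:=\mA_n\cap\mU_n$. The Frobenius (or Euclidean) norm is $\|\cdot\|$ and the spectral norm is $\spn{\cdot}$. Arguments, logarithms and powers are principal. The open unit disc is $\mD$, the norm in $L^2(\mT,m)$ is $\|\cdot\|_2$, and $\cH^2$ is the Hardy space. For standard facts on boundary values we refer to \cite{duren}.

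Throughout, $0<\alpha<\pi/2$, and
\[
\mA_n^\alpha:=\{A\in\mA_n \mid |\arg x^*Ax|\le\alpha\text{ for all }x\neq0\},\qquad \AU_n^\alpha:=\mA_n^\alpha\cap\mU_n .
\]
The set $\mA_n^\alpha$ is convex and invariant under inversion and congruence. If $A,B\in\mA_n^\alpha$, then each eigenvalue of $A^{-1}B$ has the form $x^*Bx/x^*Ax$, and hence lies in the sector
\begin{equation}\label{eq:sector}
\Gamma:=\{0\}\cup\{w\in\mC\setminus\{0\}\mid |\arg w|\le2\alpha\}.
\end{equation}

\subsection{The symmetric polar decomposition and the geodesic distances}\label{subsec:polar}
Each $A\in\mA_n$ can be written uniquely as $A=P_AU_AP_A$ with $P_A\in\mP_n$ and $U_A\in\AU_n$ \cite[Thm.~3.1]{wang}. We call $M_A:=P_A^2$ the \emph{gain} and $U_A$ the \emph{phase factor} of $A$. The eigenvalues of $\Theta_A:=-i\log U_A$ are the \emph{phases} of $A$, and $A\in\mA_n^\alpha$ if and only if $\spn{\Theta_A}\le\alpha$. The map $A\mapsto(M_A,U_A)$ is a diffeomorphism from $\mA_n$ onto $\mP_n\times\AU_n$ \cite[Prop.~3.3]{ringh}.

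We use the Riemannian member of the family of metrics in \cite{ringh}. Curves in the two factors then have speeds $\|M^{-1/2}\dot MM^{-1/2}\|$ and $\|\dot U\|$, and the geodesic distances are
\[
\delta_{\mP}(M_1,M_2)=\|\log(M_1^{-1/2}M_2M_1^{-1/2})\|,\qquad \delta_{\mU}(U,V)=\|\log(U^*V)\| .
\]
For $U,V\in\AU_n$ the geodesic $Ue^{t\log(U^*V)}$, $t\in[0,1]$, stays in $\AU_n$ \cite[Prop.~4.1]{ringh}. Applying this to $e^{i\vartheta}U$ and $e^{i\vartheta}V$ for $|\vartheta|<\pi/2-\alpha$ shows that it stays in $\AU_n^\alpha$ if $U,V\in\AU_n^\alpha$.

\subsection{The geometric mean}
Drury \cite[Sec.~3]{drury} showed that for $A,B\in\mA_n$ the matrix
\[
A\#B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}
\]
is the unique solution in $\mA_n$ of $XA^{-1}X=B$. By this formula, $A\#B$ is holomorphic in $(A,B)$. Moreover, for $V\in\AU_n$ the matrix $Q=V^*\#A$ is the unique solution in $\mA_n$ of $QVQ=A$. Therefore
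\begin{equation}\label{eq:straighten}
U_A=V\quad\Longleftrightarrow\quad V^*\#A\in\mP_n .
\end{equation}

\subsection{Holomorphic functions with values in a sector}
Let $\cG_n^\alpha$ be the set of holomorphic functions $G:\mD\to\mA_n^\alpha$. We write $M_G(z):=M_{G(z)}$, and similarly $P_G$, $U_G$ and $\Theta_G$. By convexity and Poisson's formula, a holomorphic function that is continuous on $\overline\mD$ and maps $\mT$ into $\mA_n^\alpha$ belongs to $\cG_n^\alpha$. In general, the functions in $\cG_n^\alpha$ need not be bounded.

\begin{lemma}\label{lem:boundary}
Let $F,G\in\cG_n^\alpha$. Then
\begin{enumerate}[i)]
\item $G$ has radial limits in $\mA_n^\alpha$ a.e.\ on $\mT$, and these determine $G$,
\item $\log|\det G|$ is integrable on $\mT$, with integral $\log|\det G(0)|$,
\item if $U_F=U_G$ a.e.\ on $\mT$, then $\det G/\det F$ is a positive constant.
\end{enumerate}
\end{lemma}

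\begin{proof}
The functions $x^*G^{\pm1}x$ have positive real part, so $G$ and $G^{-1}$ have finite radial limits a.e. A limit $A$ of $G$ is thus invertible, and the matrices $\tan(\alpha)H(A)\pm\Im A$ are positive semidefinite. If $x^*H(A)x=0$, both of them annihilate $x$, so $Ax=0$ and $x=0$. Hence $A\in\mA_n^\alpha$. The limits determine $G$ because $(I+G)^{-1}$ is bounded. Next, $\tr\log G$ has bounded imaginary part and so belongs to $\cH^2$, which gives ii). Finally, $\Im\tr\log(PUP)$ is an argument of $\det U$ and is continuous in $P$, so it does not depend on $P$. In iii), the bounded harmonic function $\Im(\tr\log G-\tr\log F)$ therefore vanishes.
\end{proof}

The square roots of the two sides of \eqref{eq:scalar} now generalize to
\[
\dg(F,G):=\big\|\delta_{\mP}(M_F,M_G)\big\|_2,\qquad \dph(F,G):=\big\|\delta_{\mU}(U_F,U_G)\big\|_2 .
\]

\section{Functions with a prescribed phase factor}\label{sec:existence}
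The goal of this section is the following theorem. Its more technical ingredients are proved in Appendix~\ref{app:technical}.

\begin{theorem}\label{thm:existence}
For every measurable $U:\mT\to\AU_n^\alpha$ and every $M_0\in\mP_n$ there is a $G\in\cG_n^\alpha$ with $U_G=U$ a.e.\ on $\mT$ and $M_G(0)=M_0$.
\end{theorem}

The main tool is a quantitative form of \eqref{eq:straighten}, which turns information on the phase factor into information on the phases of scalar holomorphic functions.

\begin{lemma}\label{lem:phase}
If $A\in\mA_n^\alpha$, $V\in\AU_n$ and $x\ne0$, then
\[
|\arg x^*(V^*\#A)x|\le \frac{2}{\cos\alpha}\spn{U_A-V}.
\]
\end{lemma}

\begin{proof}
Let $r:=\spn{U_A-V}/\cos\alpha$. The claim is trivial for $r\ge1$ and follows from \eqref{eq:straighten} for $r=0$, so let $0<r<1$. Since $H(U_A^*)\succeq\cos(\alpha)I$, the matrix $B(w):=U_A^*+\frac wr(V^*-U_A^*)$ is strictly accretive for $w\in\mD$. Thus $f(w):=x^*(B(w)\#A)x$ is holomorphic with positive real part, and $f(0)>0$ by \eqref{eq:straighten}. By Schwarz's lemma, $f(r)/f(0)=(1+w)/(1-w)$ for some $|w|\le r$. Hence $|\arg f(r)|\le2\arctan r\le 2r$.
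\end{proof}

We first treat regular data by a degree argument, a method that for scalar nonlinear Riemann--Hilbert problems goes back to \cite{shnirelman}. Let $W^{1,2}$ be the Sobolev space of functions $\mT\to\mH_n$ with derivative in $L^2$, and let $\cE$ be the space of holomorphic $G:\mD\to\mM_n$ with $G'\in\cH^2$. We regard both as real Hilbert spaces. Their elements are continuous on $\mT$ and $\overline\mD$, respectively, and the sets
\[
\cX:=\{G\in\cE\mid G(\overline\mD)\subset\mA_n\},\qquad
\cY:=\Big\{\Theta\in W^{1,2}\;\Big|\; \max_\mT\spn{\Theta}<\frac\pi2\Big\}\times\mP_n
\]
are open and convex. Composition with a smooth function is a smooth operation on these Sobolev spaces, so we have a smooth map
\[
\cB:\cX\to\cY,\qquad \cB(G):=\big(\Theta_G|_\mT,\;M_G(0)\big).
\]

\begin{proposition}\label{prop:onto}
The map $\cB$ is proper, Fredholm of index zero, and surjective.
\end{proposition}

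\begin{proof}
The first two properties are Lemmas~\ref{lem:proper} and~\ref{lem:fredholm}. For the third we use Smale's degree \cite[Sec.~3]{smale}: for a smooth proper Fredholm map of index zero between connected open subsets of separable Banach spaces, the number of preimages of a regular value is finite, and its parity does not depend on that value. If $\cB(G)=(0,I)$, then $G$ is Hermitian on $\mT$, hence constant, hence equal to $I$. The derivative of $\cB$ at $I$ is $Z\mapsto(\Im Z|_\mT,H(Z(0)))$, which is invertible. The parity is therefore odd. A point outside the range would be a regular value with no preimages, so there is no such point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\Theta_k$ be the Fej\'er means of $-i\log U$. Then $\spn{\Theta_k}\le\alpha$, and $U_k:=e^{i\Theta_k}\to U$ in $L^1$. Proposition~\ref{prop:onto} gives $G_k\in\cX\cap\cG_n^\alpha$ with $\cB(G_k)=(\Theta_k,M_0)$. The values $G_k(0)$ lie in the compact set $M_0^{1/2}\AU_n^\alpha M_0^{1/2}$ and $H(G_k)\succ0$, so a subsequence converges locally uniformly to a holomorphic function $G$. The harmonic function $H(G)$ is positive semidefinite, and positive definite at $0$, hence everywhere. Thus $G\in\cG_n^\alpha$ and $M_G(0)=M_0$.

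Fix $V\in\AU_n$ and $x\neq0$. We apply Poisson's formula to $\arg x^*(V^*\#G_k)x$, use Lemma~\ref{lem:phase} on $\mT$, and let $k\to\infty$. This gives
\[
|\arg x^*(V^*\#G(z))x|\le\frac2{\cos\alpha}\int_\mT\frac{1-|z|^2}{|\xi-z|^2}\,\spn{U(\xi)-V}\,dm(\xi),\qquad z\in\mD .
\]
Now let $\zeta$ be a Lebesgue point of $U$ at which $G$ has a radial limit in $\mA_n^\alpha$, and take $V=U(\zeta)$. The right-hand side tends to zero as $z\to\zeta$ radially. Hence $V^*\#G(\zeta)\in\mP_n$, and $U_G(\zeta)=U(\zeta)$ by \eqref{eq:straighten}.
\end{proof}

\section{When the phase factor determines the function}\label{sec:uniqueness}
We next ask whether the function in Theorem~\ref{thm:existence} is unique. In contrast to existence, this depends on $n$ and $\alpha$.

\subsection{Two sufficient conditions}

\begin{theorem}\label{thm:uniqueness}
Assume that $\alpha\le\pi/4$ or $n\le2$. If $F,G\in\cG_n^\alpha$ satisfy $U_F=U_G$ a.e.\ on $\mT$ and $M_F(0)=M_G(0)$, then $F=G$.
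\end{theorem}

\begin{proof}
Since $|\det F(0)|=|\det G(0)|$, Lemma~\ref{lem:boundary} gives $\det F=\det G$, which settles the case $n=1$. In general, consider the holomorphic function
\[
f:=\tr(F^{-1}G)-n .
\]
The matrix $F(0)^{-1}G(0)$ is similar to the unitary matrix $U_F(0)^*U_G(0)$, so $\Re f(0)\le0$. At almost every point of $\mT$, let $U$ be the common phase factor and let $R:=P_GP_F^{-1}$. The matrix $R$ is diagonalizable, with positive eigenvalues and determinant one. Hence $\tr R\ge n$, with equality only if $R=I$. In an orthonormal basis in which $U=\diag(e^{i\phi_1},\dots,e^{i\phi_n})$ we have
\begin{equation}\label{eq:trace}
f=\tr(U^*R^*UR)-n=\sum_{j,k}e^{i(\phi_j-\phi_k)}|R_{jk}|^2-n .
\end{equation}
By Lemma~\ref{lem:boundary}, it suffices to show that $R=I$ a.e.

First let $\alpha\le\pi/4$. Then $\cos(\phi_j-\phi_k)\ge0$, and \eqref{eq:trace} gives
\[
\Re f\ge\sum_j|R_{jj}|^2-n\ge 2(\tr R-n)\ge0\quad\text{a.e.\ on }\mT .
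\]
By \eqref{eq:sector}, $\Re f\ge-n$ in $\mD$, so Fatou's lemma yields $\int_\mT\Re f\,dm\le\Re f(0)\le0$. Thus $\tr R=n$ and $R=I$ a.e.

Next let $n=2$, and write
\[
R=\begin{bmatrix}t+w&b\\c&t-w\end{bmatrix},\qquad t\ge1,\qquad bc=t^2-1-w^2 .
\]
Put $s:=2(t^2-1+|w|^2)$, $\Delta:=\phi_1-\phi_2$ and $\rho:=\min\{|b|^2,|c|^2\}$. Then $s\ge2|bc|\ge2\rho$, and \eqref{eq:trace} becomes
\begin{equation}\label{eq:two}
f=s+e^{i\Delta}|b|^2+e^{-i\Delta}|c|^2=(s+2\rho\cos\Delta)+e^{\pm i\Delta}\big||b|^2-|c|^2\big| .
\end{equation}
Hence $f\in\Gamma$ a.e.\ on $\mT$. In $\mD$, the eigenvalues of $F^{-1}G$ are of the form $\lambda^{\pm1}\in\Gamma$, so $f+4=(1+\lambda)(1+\lambda^{-1})$ is bounded away from zero. The bounded function $1/(f+4)$ has boundary values in the compact set $K:=\{0\}\cup\{1/(u+4)\mid u\in\Gamma\}$. The complement of $K$ is connected, so $K$ is polynomially convex, and by the maximum principle $1/(f+4)$ maps $\mD$ into $K$. That is, $f(\mD)\subset\Gamma$.

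At the origin $|\lambda|=1$, so $f(0)$ is real and nonpositive, and therefore $f(0)=0$. This is a boundary point of $\Gamma$, so $f\equiv0$ by the open mapping theorem. Since $|\Delta|<\pi$, both terms on the right of \eqref{eq:two} vanish. It follows that $b=c=0$ and $s=0$, i.e., $R=I$.
\end{proof}

\begin{remark}
A conformal map transfers Theorems~\ref{thm:existence} and~\ref{thm:uniqueness} to the right half-plane, and thus to continuous-time systems. Moreover, if $U(\bar\zeta)=\overline{U(\zeta)}$ and $M_0$ is real, then under the assumptions of Theorem~\ref{thm:uniqueness} the solution satisfies $G(\bar z)=\overline{G(z)}$.
\end{remark}

\subsection{A counterexample in wide sectors}
Without restrictions on $n$ and $\alpha$ uniqueness fails, even if the whole value at the origin is prescribed.

\begin{theorem}\label{thm:counter}
There is an $\alpha<\pi/2$ such that, for every $n\ge4$, the set $\cG_n^\alpha$ contains a continuum of polynomials of degree at most two with the same phase factor on $\mT$ and the same value at the origin.
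\end{theorem}

We will construct the phase factor on a subspace, and then use the following lemma.

\begin{lemma}\label{lem:krein}
Let $\cD\subset\mC^n$ be a subspace and $V:\cD\to\mC^n$ a linear isometry with $\Re(\xi^*V\xi)>0$ for all nonzero $\xi\in\cD$. Then $V$ extends to an element of $\AU_n$.
\end{lemma}

\begin{proof}
The formula $K(V\xi+\xi):=-i(V\xi-\xi)$ defines a symmetric operator of norm less than one on $(V+I)\cD$. By Krein's theorem \cite{krein}, a bounded symmetric operator on a subspace has a Hermitian extension to the whole space with the same operator norm. For such an extension, $(I+iK)(I-iK)^{-1}$ belongs to $\AU_n$ and extends $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By taking direct sums with an identity matrix, it suffices to consider $n=4$. Let
\[
P:=\diag(4,\tfrac14,2,\tfrac12),\qquad a:=(1+i,\,1-i,\,-1-2i,\,-1+2i)^T,\qquad b:=(1,1,1,1)^T,
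\]
so that $a^*b=0$, $\|a\|^2=14$ and $\|b\|^2=4$. The antiunitary map $Jx:=(\bar x_2,\bar x_1,\bar x_4,\bar x_3)^T$ fixes $a$ and $b$, and $JP=P^{-1}J$. We have $b^*Pb=27/4$ and
\[
\beta:=a^*Pb=\frac{7-3i}4,\qquad \sigma:=\frac{a^*P^2b}{a^*P^2a}=\frac{27(7-5i)}{854},\qquad
\eta:=\frac{27}4-\bar\sigma\beta=\frac{27(395-7i)}{1708}.
\]
The vectors $Pa$ and $P(b-\sigma a)$ are orthogonal, and the projections of $b$ onto them are
\[
g_1:=\frac{\beta\,Pa}{\|Pa\|^2},\qquad g_2:=\frac{\eta\,P(b-\sigma a)}{\|P(b-\sigma a)\|^2}.
\]
With $g_3:=b-g_1-g_2$, the vectors $g_j$ are mutually orthogonal and span $\cD:=\operatorname{span}\{Pa,Pb,b\}$. Thus $Vg_j:=Jg_j$ defines a linear isometry on $\cD$, and $Vb=Jb=b$. From $JP=P^{-1}J$ we get
\begin{equation}\label{eq:triangular}
PVPa=\lambda a,\qquad PVPb=\gamma b+\kappa a,
\end{equation}
where
\[
\lambda=\frac{\bar\beta}\beta=\frac{20+21i}{29},\qquad \gamma=\frac{\bar\eta}\eta=\frac{395+7i}{395-7i},\qquad
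\kappa=\sigma\lambda-\bar\sigma\gamma=\frac{27(1-\gamma)}{7-3i}\neq0 .
\]

We claim that a rotation of $V$ satisfies the assumption of Lemma~\ref{lem:krein}. Write $\xi\in\cD$ as $\xi=Pw+sb$ with $w=xa+yb$. Since $V$ is an isometry that fixes $b$, we have $b^*VPw=b^*Pw$, and so
\[
\Im(\xi^*V\xi)=\Im(w^*PVPw)=\Im\big(14\lambda|x|^2+14\kappa\bar xy+4\gamma|y|^2\big).
\]
This form in $(x,y)$ is positive definite, because $\Im\lambda>0$ and
\[
8\,\Im\lambda\,\Im\gamma-7|\kappa|^2=\frac{929040-500094}{29\,(395^2+7^2)}>0 .
\]
If $w=0$, then $\xi^*V\xi=\|\xi\|^2$. For unit vectors $\xi\in\cD$, the numbers $\xi^*V\xi$ are therefore nonzero with argument in $[0,\pi)$, and by compactness the arguments lie in $[0,2\chi]$ for some $\chi<\pi/2$. Hence $e^{-i\chi}V$ extends to some $U\in\AU_4$.

Let $A:=PUP$, and choose $\alpha<\pi/2$ with $A\in\mA_4^\alpha$. We pass to an orthonormal basis that starts with $a/\|a\|$ and $b/\|b\|$. By \eqref{eq:triangular}, $A$ is then block upper triangular with blocks of sizes $1,1,2$, and $A_{12}\ne0$. Consequently
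\[
G(z):=D(z)^{-1}AD(z),\qquad D(z):=\diag(1,z,z^2,z^2),
\]
is a polynomial of degree at most two, and $G(0)$ is block diagonal. On $\mT$ the matrix $D$ is unitary, so $G\in\cG_4^\alpha$ and $U_G=D^*UD$ on $\mT$. Since $b$ is an eigenvector of $U$, the matrix $\Omega:=\diag(1,\omega,1,1)$, $\omega\in\mT$, commutes with $D^*UD$, and it also commutes with $G(0)$. All the functions $\Omega^*G\Omega$ thus have the same phase factor on $\mT$ and the same value at $0$. They are distinct, since their $(1,2)$ entries are $\omega A_{12}z$.
\end{proof}

\section{Gain--phase inequalities for the geodesic distances}\label{sec:inequalities}
We now turn to the matrix version of \eqref{eq:scalar}. The identity splits into two inequalities, which behave quite differently.

\begin{theorem}\label{thm:stability}
Let $\alpha<\pi/4$. For all $n$ and all $F,G\in\cG_n^\alpha$,
\begin{equation}\label{eq:main}
\dg(F,G)\le\frac{\dph(F,G)+\delta_{\mP}(M_F(0),M_G(0))}{\cos\alpha-\sin\alpha}.
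\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\alpha<\pi/2$, and suppose that $\dg(F,G)\le C\,\dph(F,G)$ for all $n$ and all polynomials $F,G\in\cG_n^\alpha$ of degree at most one with $F(0)=G(0)$. Then $\alpha<\pi/4$ and $C\ge1/(\cos\alpha-\sin\alpha)$.
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $\alpha<\pi/2$. For all $n$ and all $F,G\in\cG_n^\alpha$ with $F(0)=G(0)$,
\[
\dph(F,G)\le(\pi+1)\,\dg(F,G).
\]
In particular, a function in $\cG_n^\alpha$ is determined by its gain on $\mT$ and its value at the origin.
\end{theorem}

\subsection{From the phase factor to the gain}
The identity \eqref{eq:scalar} is the mean value property of $\Re\big((\log(g_1/g_2))^2\big)$. We use this classical device infinitesimally, and so we first express $\Re\tr((A^{-1}\dot A)^2)$ through the two factors.

Fix $A=PUP\in\mA_n^\alpha$ and define linear maps on $\mM_n$ by
\[
\cC X:=\tfrac12(U^{1/2}XU^{-1/2}+U^{-1/2}XU^{1/2}),\qquad \cS X:=\tfrac12(U^{1/2}XU^{-1/2}-U^{-1/2}XU^{1/2}).
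\]
Both commute with taking adjoints. In an orthonormal eigenbasis of $U$, they multiply $X_{jk}$ by $\cos\frac{\phi_j-\phi_k}2$ and $i\sin\frac{\phi_j-\phi_k}2$, respectively. Further, let $\cT$ be the map that multiplies $X_{jk}$ by $(p_j-p_k)/(p_j+p_k)$ in an orthonormal basis in which $P=\diag(p_1,\dots,p_n)$. Then $(\cT X)^*=-\cT(X^*)$, and
\begin{equation}\label{eq:bounds}
\cos(\alpha)\|X\|\le\|\cC X\|\le\|X\|,\qquad \|\cS X\|\le\sin(\alpha)\|X\|,\qquad\|\cT X\|\le\|X\| .
\end{equation}
A tangent vector $Z\in\mM_n$ at $A$ induces velocities $\dot P$, $\dot M$ and $\dot U$ of the factors. We put
\[
\mu:=P^{-1}\dot MP^{-1},\qquad \nu:=U^{-1/2}\dot UU^{-1/2},\qquad N:=U^{-1/2}P^{-1}ZP^{-1}U^{-1/2}.
\]
Here $\mu$ is Hermitian, $\nu$ is skew-Hermitian, and $\|\mu\|$ and $\|\nu\|$ are the speeds of the gain and of the phase factor.

\begin{lemma}\label{lem:split}
We have $H(N)=\cC\mu$ and $S(N)=\nu+\cS\cT\mu$. Consequently,
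\[
\Re\tr\big((A^{-1}Z)^2\big)=\|\cC\mu\|^2-\|\nu+\cS\cT\mu\|^2 .
\]
\end{lemma}

\begin{proof}
Let $Y:=\dot PP^{-1}$. Comparing entries in an eigenbasis of $P$ gives
\begin{equation}\label{eq:Y}
Y+Y^*=\mu,\qquad Y-Y^*=\cT\mu .
\end{equation}
Since $Z=\dot PUP+P\dot UP+PU\dot P$, we obtain
\[
N=(\cC-\cS)Y^*+\nu+(\cC+\cS)Y=\cC\mu+(\nu+\cS\cT\mu),
\]
where the first term is Hermitian and the second is skew-Hermitian. The last claim follows because $A^{-1}Z$ is similar to $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $G\in\cX\cap\cG_n^\alpha$ and $Z\in\cE$, and define $\mu$ and $\nu$ pointwise on $\overline\mD$. The function $\tr((G^{-1}Z)^2)$ is holomorphic in $\mD$ and continuous on $\overline\mD$. Its mean value property and Lemma~\ref{lem:split} give $\|\cC\mu\|_2^2\le\|\nu+\cS\cT\mu\|_2^2+\|\mu(0)\|^2$. By \eqref{eq:bounds},
\begin{equation}\label{eq:infinitesimal}
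(\cos\alpha-\sin\alpha)\|\mu\|_2\le\|\nu\|_2+\|\mu(0)\| .
\end{equation}
If $Z$ is in the kernel of the derivative of $\cB$ at $G$, then the right-hand side vanishes, so $\mu=\nu=0$ on $\mT$ and $Z=0$. As the index is zero, the derivative is invertible. This holds for every $\alpha<\pi/4$. By Proposition~\ref{prop:onto}, Theorem~\ref{thm:uniqueness} and the inverse function theorem, $\cB$ therefore has a smooth inverse on the open subset of $\cY$ where $\max_\mT\spn{\Theta}<\pi/4$.

Assume now that $F,G\in\cG_n^\alpha$ extend holomorphically, with values in $\mA_n^\alpha$, to a neighborhood of $\overline\mD$. For $\zeta\in\mT$, let $U_t(\zeta)$, $t\in[0,1]$, be the geodesic from $U_F(\zeta)$ to $U_G(\zeta)$. It is smooth in $(t,\zeta)$ and stays in $\AU_n^\alpha$ by Section~\ref{subsec:polar}. Let $M_t$ be the geodesic from $M_F(0)$ to $M_G(0)$. Then $G_t:=\cB^{-1}(-i\log U_t,M_t)$ is a smooth curve in $\cX\cap\cG_n^\alpha$ from $F$ to $G$. Its velocity satisfies $\|\nu_t\|_2=\dph(F,G)$ and $\|\mu_t(0)\|=\delta_{\mP}(M_F(0),M_G(0))$. Moreover, $\delta_{\mP}(M_F(\zeta),M_G(\zeta))\le\int_0^1\|\mu_t(\zeta)\|\,dt$, so Minkowski's inequality gives
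\[
\dg(F,G)\le\int_0^1\|\mu_t\|_2\,dt .
\]
Together with \eqref{eq:infinitesimal} this proves \eqref{eq:main} for such functions.

For general $F$ and $G$, we apply this to $F(rz)$ and $G(rz)$ and let $r\uparrow1$, using Fatou's lemma on the left and bounded convergence on the right.
\end{proof}

\subsection{Sharpness of the constant and of the angle}
To make the estimates in \eqref{eq:bounds} tight at the same time, we combine two classical tools: the analogy between triangular truncation and the conjugate function, cf.\ \cite{gohberg}, and the extremal functions for M.~Riesz's inequality, cf.\ \cite{pichorides}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $0<\beta<\min\{\alpha,\pi/4\}$. Given $A=PUP\in\mA_n^\beta$ and $X\in\mM_n$, let
\[
F(z):=A,\qquad G_\varepsilon(z):=A+2\varepsilon z\,PU^{1/2}(\cC X)U^{1/2}P .
\]
These functions belong to $\cG_n^\alpha$ for small $\varepsilon$. At $\zeta\in\mT$, the velocity at $\varepsilon=0$ has $N=2\zeta\,\cC X$, so Lemma~\ref{lem:split} gives
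\[
\mu=\zeta X+\bar\zeta X^*,\qquad \nu=\zeta \hat X-\bar\zeta \hat X^*,\qquad\text{where } \hat X:=(\cC-\cS\cT)X .
\]
Hence $\|\mu\|_2=\sqrt2\|X\|$ and $\|\nu\|_2=\sqrt2\|\hat X\|$. Dividing the assumed inequality by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get
\begin{equation}\label{eq:necessary}
\|X\|\le C\|(\cC-\cS\cT)X\| .
\end{equation}

Let $s(\zeta):=1$ if $\Im\zeta\ge0$ and $s(\zeta):=-1$ otherwise. For $f=\sum_l f_l\zeta^l\in L^2$, write $\tilde f:=\sum_l\sgn(l)f_l\zeta^l$. Let $\Pi$ be the cyclic shift $e_k\mapsto e_{k+1}$ on $\mC^\ell$, let $\Sigma:=s(\Pi)$, and let $P_0:=\diag(\rho,\rho^2,\dots,\rho^\ell)$ with $\rho>1$. For a trigonometric polynomial $f$, we take $n=2\ell$ and
\[
P=\begin{bmatrix}P_0&0\\0&P_0\end{bmatrix},\qquad U=\begin{bmatrix}e^{i\beta\Sigma}&0\\0&e^{-i\beta\Sigma}\end{bmatrix},\qquad X=\begin{bmatrix}0&f(\Pi)\\0&0\end{bmatrix}.
\]
The maps $\cC$, $\cS$ and $\cT$ preserve the block pattern of $X$, so we only consider the upper right block. On blocks that commute with $\Sigma$, the maps $\cC$ and $\cS$ are multiplication by $\cos\beta$ and $i\sin(\beta)\Sigma$. As $\rho\to\infty$, the map $\cT$ tends to entrywise multiplication by $\sgn(j-k)$. For $|l|<\ell$ this limit takes $\Pi^l$ to $\sgn(l)\Pi^l$, except in $|l|$ entries. It therefore takes $f(\Pi)$ to $\tilde f(\Pi)+E_\ell$, where $\|E_\ell\|$ is bounded as $\ell\to\infty$. Thus \eqref{eq:necessary} gives
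\[
\|f(\Pi)\|\le C\big\|\big(\cos(\beta)f-i\sin(\beta)s\tilde f\big)(\Pi)\big\|+C\|E_\ell\| .
\]
For piecewise continuous $g$, the number $\|g(\Pi)\|^2/\ell$ is a Riemann sum for $\|g\|_2^2$. Letting $\ell\to\infty$, we obtain
\begin{equation}\label{eq:scalarineq}
\|f\|_2\le C\|\cos(\beta)f-i\sin(\beta)s\tilde f\|_2 ,
\end{equation}
and by density this holds for all $f\in L^2$.

Finally, let $h(z):=\big(\frac{1+z}{1-z}\big)^\tau\in\cH^2$ with $0<\tau<1/2$, and let $f:=h-\bar h$. On $\mT$ we have $h=|h|e^{is\tau\pi/2}$ and $\tilde f=h+\bar h-2$, and hence
\[
is\tilde f=\cot(\tau\pi/2)f-2is .
\]
As $\tau\uparrow1/2$ we have $\|f\|_2\to\infty$, so \eqref{eq:scalarineq} yields $1\le C(\cos\beta-\sin\beta)$. Both claims follow by letting $\beta\uparrow\min\{\alpha,\pi/4\}$.
\end{proof}

\subsection{From the gain to the phase factor}
For the converse direction we use the function
\[
h(A,B):=\log\big|\det\tfrac12(A+B)\big|-\tfrac12\log|\det(AB)|,\qquad A,B\in\mA_n,
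\]
which on $\mP_n$ is the S-divergence studied in \cite{sra}. The next lemma shows that a large difference between the phase factors, with a small difference between the gains, forces $h$ to be negative.

\begin{lemma}\label{lem:twopoint}
Let $A,B\in\mA_n$ and $\delta:=\delta_{\mP}(M_A,M_B)$. Then $8h(A,B)\le\delta^2$, and
\[
\delta_{\mU}(U_A,U_B)\le\frac\pi2\sqrt{\delta^2-8h(A,B)}+\Big(\frac\pi2+1\Big)\delta .
\]
\end{lemma}

\begin{proof}
Let $X:=\frac12\log(P_A^{-1}M_BP_A^{-1})$, so that $\|X\|=\delta/2$. Put $P_t:=(P_Ae^{2tX}P_A)^{1/2}$ and $W_t:=P_tP_A^{-1}e^{-tX}$. Then $W_t$ is unitary, $W_0=I$, and $\dot P_tP_t^{-1}=W_tXW_t^*+\dot W_tW_t^*$. By \eqref{eq:Y} and \eqref{eq:bounds}, the skew-Hermitian part of this matrix has norm at most that of its Hermitian part, i.e., $\|\dot W_t\|\le\|X\|$. The curve $W_t^*U_BW_t$ thus has length at most $\delta$, and its endpoint $V:=W_1^*U_BW_1$ satisfies
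\begin{equation}\label{eq:V}
\delta_{\mU}(V,U_B)\le\delta,\qquad P_A^{-1}BP_A^{-1}=e^XVe^X .
\end{equation}

Next, let $D_1:=(I+e^{2X})^{-1/2}$ and $D_2:=e^XD_1$, and define
\[
O_1:=\begin{bmatrix}D_1\\D_2\end{bmatrix},\qquad O_2:=\begin{bmatrix}-D_2\\D_1\end{bmatrix},\qquad
K_j:=O_j^*\begin{bmatrix}U_A&0\\0&V\end{bmatrix}O_1,\quad j=1,2 .
\]
Since $[O_1\ O_2]$ is unitary, $K_1^*K_1+K_2^*K_2=I$, and so $2\log|\det K_1|\le-\|K_2\|^2$. By \eqref{eq:V}, $K_1=D_1P_A^{-1}(A+B)P_A^{-1}D_1$, which gives
\[
h(A,B)=\log|\det K_1|+\tr\log\cosh X\le-\tfrac12\|K_2\|^2+\tfrac12\|X\|^2 .
\]
Hence $4\|K_2\|^2\le\delta^2-8h(A,B)$.

The plane curve $x\mapsto(1,e^x)/\sqrt{1+e^{2x}}$ has speed at most $1/2$. Replacing $D_1$ and $D_2$ by $I/\sqrt2$ therefore changes each $O_j$ by at most $\|X\|/2$ in Frobenius norm, and it changes $K_2$ into $(V-U_A)/2$. It follows that $\|V-U_A\|\le2\|K_2\|+\delta$. The lemma now follows from $\delta_{\mU}(U_A,V)\le\frac\pi2\|V-U_A\|$, \eqref{eq:V} and the triangle inequality.
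\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Lemma~\ref{lem:boundary}, applied to $F$, $G$ and $(F+G)/2$, gives
\[
\int_\mT h(F,G)\,dm=h(F(0),G(0))=0 .
\]
On $\mT$, the square root in Lemma~\ref{lem:twopoint} therefore has $L^2$ norm $\dg(F,G)$, and the inequality follows from the triangle inequality in $L^2$. If $\dg(F,G)=0$, then $F$ and $G$ have the same boundary values, so $F=G$.
\end{proof}

\section{Conclusions}
We have shown that the two factors of the symmetric polar decomposition obey a gain--phase relation. For $\alpha\le\pi/4$, or for $n\le2$ and any $\alpha<\pi/2$, the map $G\mapsto(U_G|_\mT,M_G(0))$ is a bijection from $\cG_n^\alpha$ onto the pairs consisting of a measurable function $\mT\to\AU_n^\alpha$, defined up to null sets, and a positive definite matrix. Among functions in $\cG_n^\alpha$ with the same value at the origin, the distances $\dg$ and $\dph$ are equivalent uniformly in $n$ if and only if $\alpha<\pi/4$.

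Some questions remain open. The angle $\pi/4$ is the exact threshold for stability independent of $n$, but we have not shown that it is the threshold for uniqueness. Theorems~\ref{thm:uniqueness} and~\ref{thm:counter} only place the supremum of the angles with uniqueness in all dimensions in $[\pi/4,\pi/2)$, and they do not cover $n=3$ with $\alpha>\pi/4$. We also do not know the best constant in Theorem~\ref{thm:converse}. Finally, our estimates use the Frobenius norm. For which angles do they hold, uniformly in $n$, for the other Finsler metrics in \cite{ringh}, such as those given by Schatten norms?

\begin{appendices}
\section{Technical results from Section~\ref{sec:existence}}\label{app:technical}
Below, $\partial$ denotes differentiation with respect to arc length on $\mT$, and $d\Theta_A:\mM_n\to\mH_n$ is the derivative of $A\mapsto\Theta_A$. For continuous $G:\mT\to\mA_n$ we define the real-linear operator
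\[
T_G:\cH^2(\mM_n)\to L^2(\mT,\mH_n),\qquad (T_GZ)(\zeta):=d\Theta_{G(\zeta)}(Z(\zeta)).
\]

\begin{lemma}\label{lem:fredholm}
The operator $T_G$ is Fredholm. Moreover, the derivative of $\cB$ is Fredholm of index zero at every point of $\cX$.
\end{lemma}

\begin{proof}
For $A=PUP\in\mA_n$, let $\cL_AX:=XUP+PUX$. Both $UP$ and $PU$ are similar to $P^{1/2}UP^{1/2}\in\mA_n$, so their spectra lie in the open right half-plane and $\cL_A$ is invertible on $\mM_n$. By the diffeomorphism in Section~\ref{subsec:polar}, $d\Theta_A$ is surjective with kernel $\cL_A\mH_n$. Hence $d\Theta_A(Z)=\mathcal R_A\Im(\cL_A^{-1}Z)$, where $\mathcal R_AX:=d\Theta_A(i\cL_AX)$ is an automorphism of $\mH_n$ that depends continuously on $A$.

A Toeplitz operator with a continuous, pointwise invertible matrix symbol is Fredholm, and a Hankel operator with a continuous symbol is compact \cite[Chp.~2]{bottcher}. Thus $Z\mapsto\Im(\cL_G^{-1}Z)$ is, up to a compact operator, the composition of a Fredholm operator on $\cH^2(\mM_n)$ with $\Im:\cH^2(\mM_n)\to L^2(\mT,\mH_n)$. The latter is surjective with kernel $\mH_n$, so $T_G$ is Fredholm.

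For $G\in\cX$ and $Z\in\cE$ we have $\partial(T_GZ)=T_G\partial Z+(\partial\, d\Theta_G)Z$. The last term is a compact operator from $\cE$ to $L^2$, since $\partial\, d\Theta_G\in L^2$ and $\cE$ embeds compactly in the continuous functions. As $\partial:\cE\to\cH^2$ and $\partial:W^{1,2}\to L^2$ are Fredholm, so is $T_G:\cE\to W^{1,2}$, and hence so is the derivative of $\cB$. Its index is constant on the connected set $\cX$. At $G=I$ the derivative is the invertible map $Z\mapsto(\Im Z|_\mT,H(Z(0)))$, so the index is zero.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $\mathcal K\subset\mP_n$ be compact and let $L>0$. There is a constant $C$, depending only on $n$, $\alpha$, $\mathcal K$ and $L$, with the following property. If $G\in\cX\cap\cG_n^\alpha$, $M_G(0)\in\mathcal K$, and $\spn{U_G(\xi)-U_G(\zeta)}\le L|\xi-\zeta|^{1/2}$ for $\xi,\zeta\in\mT$, then
\[
\|G(z)\|\le C,\qquad\|G(z)^{-1}\|\le C,\qquad\|G'(z)\|\le C(1-|z|)^{-1/2},\qquad z\in\mD .
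\]
\end{lemma}

\begin{proof}
Fix $\zeta\in\mT$, and let $V:=U_G(\zeta)$, $Q:=V^*\#G$ and $q:=x^*Qx$, where $x$ is a unit vector. Then $q$ is holomorphic with positive real part, and by Lemma~\ref{lem:phase} we have $|\arg q(\xi)|\le2L|\xi-\zeta|^{1/2}/\cos\alpha$ on $\mT$. Differentiating the Schwarz integral formula for $\log q$ gives
\[
\left|\frac{q'(r\zeta)}{q(r\zeta)}\right|\le\int_\mT\frac{2|\arg q(\xi)|}{|\xi-r\zeta|^2}\,dm(\xi)\le C_1(1-r)^{-1/2},\qquad 0\le r<1 .
\]
The right-hand side is integrable in $r$, and $|q(0)|$ is uniformly bounded because $V$ and $G(0)$ range over compact subsets of $\mA_n$. Thus $|q(r\zeta)|\le C_2$ and $|q'(r\zeta)|\le C_1C_2(1-r)^{-1/2}$. Since $x$ is arbitrary, bounds of the same form hold for $Q$, and hence for $G=QVQ$, along the radius ending at $\zeta$. The constants do not depend on $\zeta$. Finally, the same argument applies to $G^{-1}$, which has phase factor $U_G^*$ and gain $M_G^{-1}$.
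\end{proof}

\begin{lemma}\label{lem:proper}
The map $\cB$ is proper.
\end{lemma}

\begin{proof}
Let $\cB(G_k)=(\Theta_k,M_k)$ converge in $\cY$. Then all $G_k$ belong to $\cG_n^\alpha$ for a single $\alpha<\pi/2$. Moreover, bounded sets in $W^{1,2}$ are uniformly H\"older continuous with exponent $1/2$. By Lemma~\ref{lem:apriori}, the functions $G_k^{\pm1}$ are uniformly bounded and $\|G_k(\zeta)-G_k(r\zeta)\|\le2C(1-r)^{1/2}$. By Montel's theorem, a subsequence therefore converges uniformly on $\overline\mD$ to a function $G$. Its values are invertible and lie in the closure of $\mA_n^\alpha$, hence in $\mA_n^\alpha$, as in the proof of Lemma~\ref{lem:boundary}.

It remains to show that this subsequence converges in $\cE$. Let $\pi_J$ be truncation of Taylor series at degree $J$. Since $T_G$ is Fredholm, for large $J$ there is a constant $C'$ such that
\begin{equation}\label{eq:elliptic}
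\|Z\|_2\le C'\big(\|T_GZ\|_2+\|\pi_JZ\|_2\big),\qquad Z\in\cH^2(\mM_n).
\end{equation}
The chain rule gives $T_{G_k}\partial G_k=\partial\Theta_k$, which converges in $L^2$. Furthermore, $T_{G_k}\to T_G$ in operator norm, and $\pi_J\partial G_k$ converges. By \eqref{eq:elliptic}, $\partial G_k$ is bounded in $\cH^2$, so $T_G\partial G_k$ converges as well. Applying \eqref{eq:elliptic} to differences shows that $\partial G_k$ is a Cauchy sequence. Hence $G\in\cX$ and $G_k\to G$ in $\cE$.
\end{proof}
\end{appendices}

\end{document}
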